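# Beyond 1 − 1/e in Finite-Horizon Search by Multiple Robots

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how well a team of robots can plan a search for a target that moves according to a known Markov chain. For this problem, called MESPP, Hollinger and Singh showed that enumerating paths to depth $d$ and allocating them sequentially earns half of the best $d$-step reward. Standard rounding for maximum coverage raises this fraction to $1-1/e$, the limit for general coverage problems. We show that search admits a better guarantee. A randomized algorithm earns in expectation a fraction $1-1/e+1/(2000d)$ of the best $d$-step reward, for every graph, team size, Markov motion model and discount factor. Its running time is that of path enumeration times a polynomial. We also show that the order of this gain is optimal up to a logarithm. Under the Unique Games Conjecture, for every large fixed $d$ and every discount factor of at least $1-1/d^2$, it is NP-hard to achieve a fraction $1-1/e+C(\ln d)/d$, where $C$ is an absolute constant.

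## I. INTRODUCTION

Robots sent into a building to find a lost person must divide the work before they know where that person is. If the person's motion is modeled by a Markov chain, the task is to choose one path per robot so that some robot meets the target early. Hollinger and Singh [1] formalized this as the Multi-robot Efficient Search Path Planning (MESPP) problem.

With $K$ searchers, branching factor $b$ and planning horizon $d$, there can be $b^{Kd}$ joint plans. The sequential allocation algorithm of [1] examines only $Kb^d$ paths, because each searcher treats the paths of its predecessors as fixed. The main theorem of [1] guarantees a reward of at least
$$\tfrac12\,(\mathrm{OPT}-\epsilon),$$
where $\epsilon$ bounds the reward available beyond the horizon. Once the paths have been listed, MESPP is a coverage problem, and known methods replace $1/2$ by $1-1/e$ [6], [7]. To our knowledge, this is the best previous guarantee that holds for all graphs and team sizes at this cost.

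In this paper, we prove the expected guarantee
$$\Big(1-\frac1e+\frac1{2000\,d}\Big)(\mathrm{OPT}-\epsilon)$$
in time $b^d$ times a polynomial (Theorem 2). The reason for the gain is that a target trajectory occupies only $d$ points of space and time. If many searchers each have a small chance of meeting it, they must also have a chance of meeting each other. Our algorithm anticipates some of these collisions and prevents them. Unlike sequential allocation, it is randomized and centralized, and its running time is polynomial rather than linear in $K$.

The gain shrinks with the horizon, and we show that this is unavoidable under the Unique Games Conjecture, for discount factors close to one (Theorem 3). Assume that conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then, for large fixed $d$, the best fraction of the $d$-step optimum that can be guaranteed in polynomial time, over all motion models and discount factors, lies between
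$$1-\frac1e+\Omega\Big(\frac1d\Big)\qquad\text{and}\qquad 1-\frac1e+O\Big(\frac{\log d}{d}\Big).$$

We review earlier work on search and coverage first (Section II) and then define the problem (Section III). The algorithm and its guarantee come next (Section IV), followed by the hardness result (Section V) and open questions (Section VI). The hardness proof is in the Appendix.

## II. RELATED WORK

Exact methods for path-constrained search include the POMDP formulation of Eagle [2] and the integer programs of Asfora et al. [3], who also proved that MESPP is NP-hard. The guarantee in [1] comes from submodularity and the analysis of sequential allocation by Singh et al. [4]. Enumeration can be avoided by using algorithms for submodular orienteering, such as that of Belgi and Nutov [5], but these lose a logarithmic factor.

Linear programming [6] and the continuous greedy algorithm [7] achieve $1-1/e$ for coverage when one set is chosen from each group. Independent rounding gives $1-(1-1/K)^K$, an advantage that disappears as the team grows. Feige [8] showed that $1-1/e$ is optimal for maximum coverage unless P = NP.

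Better ratios are known when each element lies in few sets [6], for welfare maximization with demand queries [9], and for some geometric set systems [10]. These results do not give a gain for MESPP that depends on $d$ alone. Even at a fixed horizon, one path can meet arbitrarily many trajectories, and one trajectory can be met by arbitrarily many searchers.

Our rounding gives each searcher two candidates, matches some searchers at random, and makes opposite choices within each matched pair. This device comes from the online correlated selection of Fahrbach et al. [11]. In search it can do harm, because separating two paths makes other pairs of paths more likely to occur together. The new ingredient is a choice of matching probabilities that pays for this harm on every trajectory at once.

Our hardness proof starts from the use of pairwise independence by Austrin and Mossel [12], with the influence decoding of Khot et al. [13]. On its own, that construction gives a target with hidden memory. We remove the memory by storing it in the cells among decoys. The analysis uses an entropy inequality familiar from parallel repetition [14], together with a Gaussian variance estimate proved here.

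## III. PROBLEM SETUP

We use the model of [1]. The environment is an undirected graph on $n$ cells, in which loops allow waiting. Every cell offers between one and $b$ moves. Each of $K$ searchers starts in a given cell at time $0$ and makes one move per step.

The target's cell $Y_t$ follows a Markov chain with a given rational initial distribution and transition matrix. The matrix is arbitrary and does not depend on the searchers.

A *node* is a pair consisting of a cell and a time $t\ge1$. A path is identified with its set of nodes, and a plan $\mathbf A$ with the union of its $K$ paths. The team earns $R\gamma^t$ at the first time $t$ with $(Y_t,t)\in\mathbf A$, where $R>0$ and $\gamma\in(0,1]$ is rational.

Let $F(\mathbf A)$ be the expected reward, and let $F_d(\mathbf A)$ be the part earned by time $d$. Their optimal values are $\mathrm{OPT}$ and $\mathrm{OPT}_d$. As observed in [1],
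$$\mathrm{OPT}_d\ge \mathrm{OPT}-\epsilon,\qquad \epsilon=R\gamma^{d+1}.\tag{1}$$

**Lemma 1:** Let $T\in\{0,\dots,d\}$ be independent of the target, with $P(T\ge t)=\gamma^t$ for $t\le d$. Let $Z=\{(Y_t,t):1\le t\le T\}$. Then $F_d(\mathbf A)=R\cdot P(\mathbf A\cap Z\neq\emptyset)$.

*Proof:* If the first meeting is at time $t\le d$, then $\mathbf A$ meets $Z$ exactly when $T\ge t$. If there is no meeting by time $d$, then $\mathbf A$ misses $Z$. ∎

## IV. ALGORITHM DESCRIPTION

The algorithm computes a distribution over paths for each searcher and then rounds these distributions jointly. We describe the rounding first. It does not use the motion model.

### A. Collision Weights

Let $\Omega_k$ be the set of $d$-step paths of searcher $k$. Paths of different searchers are treated as different objects. A *fractional plan* $\mu$ consists of a probability distribution on each $\Omega_k$. Unless restricted, sums over $A$ and $B$ run over all paths of all searchers with positive probability.

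For a set $Z$ of nodes and a node $v$, put
$$x(Z)=\sum_{A:\,A\cap Z\ne\emptyset}\mu(A),\qquad \ell(v)=x(\{v\}).$$
Taking an empty maximum to be zero, define
$$\kappa_0(A,B)=\frac1{120}\max_{v\in A\cap B}\min\Big\{1,\frac1{d\,\ell(v)}\Big\},\qquad m_l(A)=\sum_{B\in\Omega_l}\mu(B)\kappa_0(A,B),$$
$$\kappa(A,B)=\kappa_0(A,B)+20\sum_{l=1}^K m_l(A)\,m_l(B).\tag{2}$$
The first term of (2) connects paths that collide. The second connects paths that tend to collide with the same searcher.

**Lemma 2:** The function $\kappa$ is symmetric. With $r=0.01$, it satisfies $0\le\kappa(A,B)\le r$ and $\sum_B\mu(B)\kappa(A,B)\le r$.

*Proof:* Bound the maximum by a sum over the $d$ nodes of $A$. This gives
$$\sum_l m_l(A)=\sum_B\mu(B)\kappa_0(A,B)\le\frac1{120}\sum_{v\in A}\frac{\ell(v)}{d\,\ell(v)}=\frac1{120}.\tag{3}$$
Since $\kappa_0$ is symmetric, (3) also gives $\sum_B\mu(B)m_l(B)\le1/120$. Both quantities in the lemma are therefore at most $1/120+20/120^2<0.01$. ∎

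### B. Paired Rounding

**Algorithm 1** Paired rounding

*Input:* a fractional plan $\mu$.

1. Each searcher independently draws two independent candidate paths from its distribution.
2. For every two candidates $A,B$ of different searchers, independently create a *link* between them with probability $\kappa(A,B)$.
3. *Keep* a link if neither of its two searchers has any other link.
4. For a kept link between $A$ and $B$, let $A'$ and $B'$ be the other candidates of the two searchers. Choose $(A,B')$ or $(A',B)$ by an independent fair coin.
5. Every remaining searcher chooses one of its candidates by an independent fair coin.

**Theorem 1:** For every fractional plan and every set $Z$ of at most $d$ nodes, the output $\mathbf A$ of Algorithm 1 satisfies
$$P(\mathbf A\cap Z\ne\emptyset)\ \ge\ \Big(1-\frac1e+\frac1{1700\,d}\Big)\min\{1,x(Z)\}.$$

*Proof:* Write $x=x(Z)$ and assume $x>0$. Let $f(A)=\min\{1,1.01/x\}$ if $A$ meets $Z$, and $f(A)=0$ otherwise. Put
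$$p_k=\sum_{A\in\Omega_k}\mu(A)f(A),\qquad s=\sum_kp_k=\min\{x,1.01\},\qquad \Pi=\prod_k(1-p_k).$$
If $A_1,\dots,A_K$ are the chosen paths, the probability of missing $Z$ is at most
$$\Phi=E\prod_k(1-f(A_k)).$$
The factor in the theorem is less than $0.633$, so we are done whenever $\Phi\le0.365$.

*Step 1: the effect of a link.* Condition on the candidates and links. Let $\bar f_k$ be the average of $f$ over the two candidates of searcher $k$. For a possible link $\omega$ between a candidate $A$ of searcher $k$ and a candidate $B$ of searcher $l$, define
$$\Delta_\omega=\tfrac14\big(f(A)-f(A')\big)\big(f(B)-f(B')\big).$$
With independent coins, these two searchers contribute the factor $(1-\bar f_k)(1-\bar f_l)$ to the expected product. With the shared coin, they contribute
$$\tfrac12(1-f(A))(1-f(B'))+\tfrac12(1-f(A'))(1-f(B))=(1-\bar f_k)(1-\bar f_l)-\Delta_\omega .$$

Start with independent coins, and switch the kept links to shared coins one at a time in a fixed order. Taking expectations gives
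$$\Phi=\Pi-E\sum_\omega\Delta_\omega W_\omega .\tag{4}$$
Here $W_\omega=0$ unless $\omega$ is kept. For a kept link, $W_\omega\in[0,1]$ is the product of the other searchers' factors at the moment $\omega$ is switched.

We have $|\Delta_\omega|\le\frac18\big(f(A)+f(A')+f(B)+f(B')\big)=\frac14(\bar f_k+\bar f_l)$. Given its own candidates, a searcher has at most $4r$ links in expectation, by Lemma 2. Hence
$$E\sum_{\omega\text{ created}}|\Delta_\omega|\le rs\le0.0101 .\tag{5}$$
If $\Pi<0.35$, then (4) and (5) give $\Phi<0.365$. Assume from now on that $\Pi\ge0.35$.

*Step 2: a created link has substantial weight.* Suppose $\omega$ is created between searchers $k$ and $l$. Let $N_\omega$ count the other links at $k$ or $l$. Then
$$W_\omega\ \ge\ \prod_{h\ne k,l}(1-\bar f_h)-\sum_{\omega'}|\Delta_{\omega'}|-N_\omega ,$$
where $\omega'$ runs over the created links that involve neither $k$ nor $l$. Indeed, if $N_\omega\ge1$, the right side is not positive. If $N_\omega=0$, the link is kept, and the inequality follows by applying the switching argument to the other searchers.

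Condition only on the four candidates of $k$ and $l$ and on the creation of $\omega$. Each of these candidates has at most $2r$ expected links to other searchers, and three further links are possible between $k$ and $l$. So $N_\omega$ has conditional mean at most $11r$. The product and the sum are independent of the conditioning. The conditional mean of $W_\omega$ is therefore at least
$$0.35-0.0101-0.11>0.22 .$$

*Step 3: the harmful terms are paid for.* Expand
$$4\Delta_\omega=f(A)f(B)+f(A')f(B')-f(A)f(B')-f(A')f(B).$$
Apply Step 2 to the first term, drop the second, and use $W_\omega\le1$ for the last two. Define
$$Q=\sum_{A,B}\mu(A)\mu(B)\kappa(A,B)f(A)f(B),\qquad z_l=\sum_A\sum_{B\in\Omega_l}\mu(A)\mu(B)\kappa(A,B)f(A).$$
Each pair of searchers has four possible links, and $B'$ is independent of $(A,B)$. The terms of $Q$ in which $A$ and $B$ belong to the same searcher total at most $r\|p\|^2$, where $\|\cdot\|$ is the Euclidean norm. Thus (4) gives
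$$\Phi\le\Pi-0.11\,(Q-r\|p\|^2)+\langle z,p\rangle.\tag{6}$$

Let $Q_0$ be defined like $Q$ with $\kappa_0$ in place of $\kappa$, and let $y_l=\sum_A\mu(A)f(A)m_l(A)$. By (2),
$$Q=Q_0+20\|y\|^2,\qquad z=y+20\,\Gamma y,\qquad\text{where }\ \Gamma_{lh}=\sum_{B\in\Omega_l}\mu(B)m_h(B).$$
The matrix $\Gamma$ is symmetric and nonnegative, and its row sums are at most $1/120$ by (3). Hence $\|z\|\le\frac76\|y\|$.

Next, the inequality $1-u\le e^{-u-u^2/2}$ on $[0,1]$ gives
$$e^{-s}\ge\Pi\, e^{\|p\|^2/2}\ge\Pi+0.175\|p\|^2.$$
Substituting into (6), we obtain
$$\Phi\le e^{-s}-0.11\,Q_0-\Big(2.2\|y\|^2-\tfrac76\|y\|\|p\|+0.17\|p\|^2\Big).$$
The bracket is nonnegative, because $(7/6)^2<4\cdot2.2\cdot0.17$. Therefore
$$\Phi\le e^{-s}-0.11\,Q_0 .\tag{7}$$

*Step 4: collisions give the gain.* If $x>1.01$, then (7) gives $\Phi\le e^{-1.01}<0.365$. If $x<0.9$, then (7) and concavity give
$$1-\Phi\ge1-e^{-x}\ge\frac{1-e^{-0.9}}{0.9}\,x>0.65\,x .$$

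It remains to treat $0.9\le x\le1.01$. Here $f$ is the indicator of meeting $Z$. For $v\in Z$, let $x_v$ be the total mass of the paths whose earliest node in $Z$ is $v$. Then $x_v\le\ell(v)$ and $\sum_vx_v=x$. Pairing these paths with all paths through $v$ gives
$$Q_0\ge\frac1{120}\sum_{v\in Z}x_v\min\Big\{\ell(v),\frac1d\Big\}\ge\frac1{120\,d}\sum_{v\in Z}\Big(x_v-\frac1{4d}\Big)\ge\frac{x-1/4}{120\,d}.$$
The middle inequality uses $u^2\ge u/d-1/(4d^2)$, and the last uses $|Z|\le d$.

Since $0.11\cdot0.65/120>1/1700$, (7) yields $1-\Phi\ge1-e^{-x}+1/(1700d)$. Finally, $1-e^{-x}\ge(1-1/e)\min\{1,x\}$. ∎

### C. Finite-Horizon Planning

It remains to find a good fractional plan. We do so from sampled trajectories, conditioned so that a very small capture probability causes no difficulty.

Let $N'$ be the set of nodes with time at most $d$ that some searcher can reach, and let $Z$ be as in Lemma 1. If $P(Z\cap N'\neq\emptyset)=0$, then $\mathrm{OPT}_d=0$ and any plan will do. Otherwise we run the following algorithm.

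**Algorithm 2** Finite-horizon planning with paired rounding

*Input:* a MESPP instance and a horizon $d$.

1. Set $\eta=10^{-5}/d$ and $M=\lceil(nd/\eta)^2\ln(2b^{Kd}/\eta)\rceil$.
2. Draw independent copies $Z_1,\dots,Z_M$ of $Z$, conditioned on $Z\cap N'\ne\emptyset$.
3. Find a fractional plan $\mu$ that maximizes $\frac1M\sum_j\min\{1,x(Z_j)\}$.
4. Return the output of Algorithm 1 on $\mu$.

**Theorem 2:** For every MESPP instance and every $d\ge1$, Algorithm 2 runs in time $b^d$ times a polynomial in $K$, $d$ and the input length. However its paths are continued after time $d$, its output satisfies
$$E\,F(\mathbf A)\ \ge\ E\,F_d(\mathbf A)\ \ge\ \Big(1-\frac1e+\frac1{2000\,d}\Big)\mathrm{OPT}_d\ \ge\ \Big(1-\frac1e+\frac1{2000\,d}\Big)(\mathrm{OPT}-\epsilon).$$

*Proof:* Let $H(\mathbf A)=P(\mathbf A\cap Z\ne\emptyset\mid Z\cap N'\ne\emptyset)$. By Lemma 1, $H$ is proportional to $F_d$. Its maximum $H^*$ is at least $1/(nd)$, because one of the at most $nd$ nodes of $N'$ lies in $Z$ with at least that conditional probability.

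There are at most $b^{Kd}$ plans. By Hoeffding's inequality, with probability at least $1-\eta$, every plan $\mathbf A$ meets a fraction of the samples within $\eta/(nd)\le\eta H^*$ of $H(\mathbf A)$. Suppose this happens. An ordinary plan is also a fractional plan, so the optimum in line 3 is at least $(1-\eta)H^*$.

Let $\rho$ be the factor in Theorem 1. Applying that theorem to each $Z_j$ shows that the output has expected $H$-value at least $\rho(1-\eta)H^*-\eta H^*$. Allowing for an unsuccessful sample, we get
$$E\,H(\mathbf A)\ge(\rho-3\eta)H^*.$$
The guarantee follows from $1/1700-3\cdot10^{-5}>1/2000$ and (1).

For the running time, add two bits to the target's state, recording whether the deadline $T$ has passed and whether $Z$ has met $N'$. Backward recursion on this chain gives the conditional transition probabilities needed in line 2.

Line 3 is a linear program with $K+2M$ constraints besides nonnegativity, and at most $Kb^d+M$ variables. Its dual can be separated by scanning the paths. The ellipsoid method therefore finds an optimal $\mu$ of polynomial support with polynomially many scans [15]. Algorithm 1 takes polynomial time on this support. ∎

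## V. HARDNESS RESULTS

No rounding method can improve the order of the gain in Theorem 1. To see this, give each of $d$ searchers $d$ private corridors of length $d$. At each time $t$, place the target at depth $t$ of an independent, uniformly random corridor of searcher $t$. If each searcher runs down a uniformly random corridor, every trajectory $Z$ has $x(Z)=1$. Yet every plan succeeds with probability at most $1-(1-1/d)^d=1-1/e+O(1/d)$.

Nearly the same limit applies to all efficient algorithms, under a standard hypothesis. A *unique game* is a bipartite graph on $V\cup W$, regular on the $V$ side, with a permutation $\pi_{vw}$ of $[L]=\{1,\dots,L\}$ on each edge. A labeling $\lambda$ satisfies the edge $vw$ if $\lambda(v)=\pi_{vw}(\lambda(w))$. The value of the game is the largest fraction of edges that a labeling satisfies.

The Unique Games Conjecture [16], in its usual regular form [13], states that for every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof has recently been announced [17]. We keep it as an explicit hypothesis.

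**Theorem 3:** Assume the Unique Games Conjecture. There are constants $C$ and $d_0$ such that the following holds for every fixed $d\ge d_0$ and $\gamma\in[1-1/d^2,1]$. For MESPP instances with $b\le d$, it is NP-hard to distinguish
$$\mathrm{OPT}_d\ge\Big(1-\frac3d\Big)R\qquad\text{from}\qquad \mathrm{OPT}_d\le\Big(1-\frac1e+\frac{C\ln d}{d}\Big)R .$$

The proof is in the Appendix. For fixed $d$, Algorithm 2 runs in polynomial time, so Theorems 2 and 3 bound the same quantity from opposite sides.

Theorem 3 concerns the ratio to $\mathrm{OPT}_d$, which is the ratio established both in [1] and here before (1) is applied. Its target is a Markov chain on the cells, as the model requires, but the target's transitions do not follow the searchers' edges.

## VI. CONCLUSION AND FUTURE WORK

At the cost of path enumeration times a polynomial, the factor $1/2$ for MESPP can be replaced in expectation by $1-1/e+1/(2000d)$. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no algorithm of this cost can guarantee a gain of larger order than $(\log d)/d$ for all motion models and discount factors.

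The constant $2000$ has not been optimized, and a logarithmic gap remains between the two bounds. Larger gains may be possible under stronger discounting or for particular motion models, such as random walks. It would also be useful to obtain the gain with the limited communication of sequential allocation.

## APPENDIX: PROOF OF THEOREM 3

Put $q=d-1$ and assume that $q$ is large. All constants in $O(\cdot)$ are absolute. The parameter $\zeta\le1/d$ will be chosen as a function of $d$.

### A. Construction

*A hidden chain.* Choose $v\in V$ uniformly. For each $i\in[L]$, independently choose a type $\tau_i\in[d]\cup\{*\}$. The type $*$ has probability $1/q^2$, and each other type has probability $(q-1)/q^2$.

Define $\beta_t\in\{0,1\}^L$ by setting $\beta_{t,i}=1$ exactly when $\tau_i\in\{t,*\}$. For each $i$, the bits $\beta_{1,i},\dots,\beta_{d,i}$ have mean $1/q$ and are pairwise independent, and at least one of them equals $1$.

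The *status* of $i$ at time $t$ records which of $\tau_i=*$, $\tau_i<t$, $\tau_i=t$ and $\tau_i>t$ holds. Let $S_t$ consist of $v$ and all $L$ statuses. The status $\tau_i>t$ determines the coordinate's past, and each other status determines its future. Hence $S_1,\dots,S_d$ is a Markov chain.

*Signals.* At each time $t$, generate a pair $(X_t,a_t)$ from $S_t$ with fresh randomness:

1. Choose a neighbor $w$ of $v$ and a symbol $a_t\in[q]$ uniformly.
2. For each $i$, set $c_i=a_t$ if $\beta_{t,i}=1$. Otherwise choose $c_i$ uniformly from $[q]\setminus\{a_t\}$.
3. Independently for each $i$, resample $c_i$ uniformly from $[q]$ with probability $1/d$.
4. Set $X_t=(w,c\circ\pi_{vw})$.

Given $v$, $w$ and $a_t$, the string $c$ is uniform on $[q]^L$. Thus $a_t$ is independent of $(v,X_t)$, and the law of $X_t$ does not depend on $t$.

*The environment.* A *table* is an array $\xi=(\xi_{t,a})_{t\in[d],\,a\in[q]}$ of states of the hidden chain. For each possible value $X$ of $X_t$, let $D_X$ be the law of a table with independent entries, in which $\xi_{t,a}$ is distributed as $S_t$ given $(X_t,a_t)=(X,a)$.

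Create one searcher for each pair $(X,\xi)$. It starts in its own cell, from which $q$ private corridors of length $d$ lead out. There are at most $|W|q^L(4^L|V|)^{qd}$ searchers, which is polynomial for fixed $d$ and $L$.

*The target.* The target starts in an isolated cell. At time $t\in[d]$, draw a fresh table from $D_{X_t}$ and overwrite its $(t,a_t)$ entry with $S_t$, obtaining $\xi$. The target occupies the cell at depth $t$ in corridor $a_t$ of searcher $(X_t,\xi)$. After time $d$, it stays in a second isolated cell.

The cell occupied at time $t\in[d]$ determines both $t$ and $S_t$. The target is therefore a time-homogeneous Markov chain on the cells, and its transition matrix can be computed in polynomial time.

A searcher can be at depth $t$ at time $t$ only by running straight down one corridor. We may thus identify a plan with a function $\sigma(X,\xi)\in[q]$.

### B. Games of Large Value

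Suppose $\lambda$ satisfies a $1-\zeta$ fraction of the edges. Use the plan $\sigma((w,c),\xi)=c_{\lambda(w)}$.

Let $t$ be the first time with $\beta_{t,\lambda(v)}=1$. The target is caught by time $t$ unless the edge chosen at that time is unsatisfied or coordinate $\lambda(v)$ is resampled. The capture probability is therefore at least $1-\zeta-1/d$. Since $\gamma^d\ge1-1/d$, we get $\mathrm{OPT}_d\ge(1-3/d)R$.

### C. Analytic Tools

On a product space, let $\mathcal T$ be the noise operator that resamples each coordinate with probability $1/d$. The influence $\mathrm{Inf}_i(\varphi)$ is the expected variance of $\varphi$ over coordinate $i$. Influences are convex in $\varphi$ and do not increase under coordinatewise conditional expectation. If $\varphi$ takes values in $[0,1]$, then $\sum_i\mathrm{Inf}_i(\mathcal T\varphi)\le d$ [20].

We use two further known results.

*Invariance principle* ([18]; [19, Section 3] for Lipschitz tests). Fix a joint law of $k$ bits, each of mean $1/q$, and a Lipschitz function $\Psi$ on $[0,1]^k$. Form $B_1,\dots,B_k\in\{0,1\}^L$ from $L$ independent copies of this law. Form $z_1,\dots,z_k\in\mathbb R^L$ in the same way from the centered Gaussian law with the covariances of the standardized bits.

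Let $\varphi=\mathcal T\varphi^0$, where $\varphi^0:\{0,1\}^L\to[0,1]$, and suppose all influences of $\varphi$ are at most $\alpha$. Let $\hat\varphi:\mathbb R^L\to[0,1]$ be the multilinear expansion of $\varphi$ in the standardized bits, truncated to $[0,1]$. Then
$$E\,\Psi(\varphi(B_1),\dots,\varphi(B_k))-E\,\Psi(\hat\varphi(z_1),\dots,\hat\varphi(z_k))\to0$$
as $\alpha\to0$, uniformly in $L$ and $\varphi$.

*Gaussian hypercontractivity* [20, Chapter 11]. Let $P_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies the Hermite component of degree $j$ by $\rho^j$. For $0<\theta\le1$, we have $\|P_{\sqrt\theta}\,u\|_2\le\|u\|_{1+\theta}$.

**Lemma 3:** Let $z_1,\dots,z_m$ be independent standard Gaussian vectors in $\mathbb R^L$, with $m\le q$. Let $\phi:\mathbb R^L\to[0,1]$ have Gaussian mean $p\le2/q$. Then
$$V_m:=E\Big[E\Big[\prod_{s=1}^m(1-\phi(z_s))\ \Big|\ \sum_{s=1}^m z_s\Big]^2\Big]=(1-p)^{2m}+O\Big(\frac{\ln q}q\Big).$$

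*Proof:* The case $m=0$ is trivial. Put $\psi=\phi-p$ and $\psi_J=\prod_{s\in J}\psi(z_s)$. Then
$$\prod_s(1-\phi(z_s))=\sum_{J\subseteq[m]}(-1)^{|J|}(1-p)^{m-|J|}\psi_J .$$
For $|J|=j\ge1$, let $\Sigma_J=j^{-1/2}\sum_{s\in J}z_s$, and define $u_j$ by $u_j(\Sigma_J)=E[\psi_J\mid\Sigma_J]$. Conditioning first on $\Sigma_J$ and the vectors outside $J$ gives
$$E[\psi_J\mid\Sigma_{[m]}]=(P_{\sqrt{j/m}}\,u_j)(\Sigma_{[m]}).$$
Call the $L^2$ norm of this variable $\nu_j$.

A monomial of degree less than $j$ omits some $z_s$ with $s\in J$, so it is orthogonal to $\psi_J$. Hence $u_j$ has no Hermite component of degree less than $j$. Also $\|u_j\|_a\le\|\psi\|_a^j$ for every $a\ge1$.

Set $\theta=1/\ln q$. Then $\|\psi\|_{1+\theta}\le2p^{1/(1+\theta)}\le4e/q$ and $\|\psi\|_2^2\le p$. There are two cases.

Case I, $j/m\le\theta$. Write $P_{\sqrt{j/m}}=P_{\sqrt{j/(m\theta)}}P_{\sqrt\theta}$. The degree bound and hypercontractivity give
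$$\binom mj\nu_j\le\Big(\frac{em}j\Big)^j\Big(\frac j{m\theta}\Big)^{j/2}\Big(\frac{4e}q\Big)^j\le\Big(4e^2\sqrt{\frac{\ln q}q}\Big)^j .$$

Case II, $j/m>\theta$. The degree bound alone gives
$$\binom mj\nu_j\le\Big(\frac{em}j\Big)^j\Big(\frac{jp}m\Big)^{j/2}\le\Big(\frac{2e^2\ln q}q\Big)^{j/2}.$$

Summing over $j\ge1$ shows that the conditional expectation in the lemma has standard deviation $O(\sqrt{\ln q/q})$. Its mean is $(1-p)^m$. ∎

### D. Games of Small Value

Suppose the game has value at most $\zeta$, and fix a plan $\sigma$. Let $h_t$ be the probability, given $S_t$, that a searcher is in the target's cell at time $t$. These events are independent given the hidden chain, so the target escapes with probability $E\prod_t(1-h_t)$.

We compare $\sigma$ with its average over tables. Define
$$G(X,a)=P_{\xi\sim D_X}\big(\sigma(X,\xi)=a\big),\qquad g_t=E[G(X_t,a_t)\mid S_t].$$
Since $\sum_aG(X,a)=1$, we have $E[g_t\mid v]=1/q$. With the convention $0/0=0$, put
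$$\delta_t=h_t-g_t,\qquad \chi_t=\frac{\delta_t^2}{g_t+h_t},\qquad\chi=\sum_t\chi_t .$$

**Lemma 4:** We have $E\,\delta_t=0$ for every $t$, and $E\,\chi\le2(\ln q)/q$.

*Proof:* Let $H_t(X,a,S)=P_{\xi\sim D_X}(\sigma(X,\xi)=a\mid\xi_{t,a}=S)$. Then $h_t=E[H_t(X_t,a_t,S_t)\mid S_t]$. Given $(X_t,a_t)=(X,a)$, the state $S_t$ has the law of $\xi_{t,a}$, so $H_t$ has conditional mean $G=G(X,a)$. This proves the first claim.

Fix $(X,a)$ with $G>0$. Conditioning $D_X$ on the event $\sigma(X,\xi)=a$ gives a law of relative entropy $\ln(1/G)$ with respect to $D_X$. Its $(t,a)$ marginal has density $H_t/G$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Hence
$$\sum_tE\big[H_t\ln(H_t/G)\ \big|\ (X_t,a_t)=(X,a)\big]\le G\ln(1/G).$$
Pairs with $G=0$ have $H_t=0$ and contribute nothing. The right side averages to at most $(\ln q)/q$ over a uniform $a$.

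By Taylor's theorem,
$$H\ln(H/G)-H+G\ge\frac{(H-G)^2}{2(H+G)}.$$
The right side is jointly convex in $(H,G)$. Averaging over $(X,a)$ and applying Jensen's inequality given $S_t$ proves the second claim. ∎

Now put
$$U_t=E\Big[\prod_{s\ne t}(1-g_s)\ \Big|\ S_t\Big],\qquad \bar u=(1-1/q)^{d-1}.$$

**Lemma 5:** If $\zeta$ is sufficiently small in terms of $d$, then
$$E\prod_t(1-g_t)\ge\frac1e-O\Big(\frac1q\Big),\qquad \sum_tE\big[g_t(U_t-\bar u)^2\big]=O\Big(\frac{\ln q}q\Big).$$

*Proof:* Write $G_{w,a}(c)=G((w,c),a)$. For a uniform neighbor $w$ of $v$, a uniform $a\in[q]$ and a uniform $c\in[q]^L$, define
$$\varphi_v(\beta)=E\big[(\mathcal TG_{w,a})(c\circ\pi_{vw})\ \big|\ \mathbf 1[c_i=a]=\beta_i\text{ for all }i\big].$$
Then $g_t=\varphi_v(\beta_t)$. Resampling $c_i$ resamples the bit $\mathbf 1[c_i=a]$, and $c_i$ remains uniform given that bit. So $\varphi_v=\mathcal T\varphi_v^0$, where $\varphi_v^0$ is defined by the same formula without $\mathcal T$.

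*Most vertices have small influences.* Let $I_w(j)=E_a\,\mathrm{Inf}_j(\mathcal TG_{w,a})$. The properties of influences give
$$\sum_jI_w(j)\le d,\qquad \mathrm{Inf}_i(\varphi_v)\le E_w\,I_w(\pi_{vw}^{-1}(i)).$$
Call $v$ *bad* if some influence of $\varphi_v$ exceeds $\alpha$, and label a bad $v$ with such a coordinate. Label each $w$ at random, using $j$ with probability at least $I_w(j)/d$. In expectation, this satisfies at least an $\alpha/d$ fraction of the edges at each bad vertex. The fraction of bad vertices is therefore at most $\zeta d/\alpha$.

*Passing to Gaussians.* Condition on a vertex $v$ that is not bad, and write $\varphi=\varphi_v$. Below, $o(1)$ tends to zero with $\alpha$ for fixed $d$. By invariance, $\hat\varphi$ has Gaussian mean $p=1/q+o(1)$. Pairwise independent bits correspond to independent Gaussians, so invariance also gives
$$E\prod_t(1-g_t)=(1-p)^d+o(1),\qquad E[g_tU_t]=p(1-p)^{d-1}+o(1).\tag{8}$$

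For the second moment, let $\beta'$ be a conditionally independent copy of $\beta$ given $S_t$. The $L$ coordinates of the resulting system are independent and identically distributed, and
$$E[g_tU_t^2]=E\Big[\varphi(\beta_t)\prod_{s\ne t}(1-\varphi(\beta_s))(1-\varphi(\beta'_s))\Big].$$

We compute the covariances in one coordinate. Its standardized bits $\tilde\beta_1,\dots,\tilde\beta_d$, together with $1$, form an orthonormal basis for the functions of its type. Call $\{s:s<t\}$ and $\{s:s>t\}$ the two *blocks*. The functions $1$, $\tilde\beta_t$ and the sums of $\tilde\beta_s$ over the nonempty blocks depend only on the status at time $t$. By counting dimensions, they span all functions of that status.

For $s\neq t$, the conditional mean of $\tilde\beta_s$ given the status is therefore the average over its block. It follows that $E[\tilde\beta_s\tilde\beta'_{s'}]$ equals $1/m$ when $s$ and $s'$ lie in the same block of size $m$, and equals $0$ when they lie in different blocks. The bit $\tilde\beta_t$ is uncorrelated with all the others.

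The same covariances arise from independent Gaussians $z_1,\dots,z_d$ when each block is copied conditionally independently given its sum. Invariance and Lemma 3 now give
$$E[g_tU_t^2]=p\,V_{t-1}V_{d-t}+o(1)=\frac{\bar u^2}q+O\Big(\frac{\ln q}{q^2}\Big)+o(1).$$
Combining this with (8) and $E\,g_t=1/q$, we obtain
$$E[g_t(U_t-\bar u)^2]=O\Big(\frac{\ln q}{q^2}\Big)+o(1).$$

Choose $\alpha$ so that all the $o(1)$ terms are at most $q^{-3}$ in absolute value. Then choose $\zeta$ with $\zeta d/\alpha\le q^{-3}$. Averaging over $v$ and summing over $t$ proves both claims, since $(1-1/q)^{q+1}=1/e-O(1/q)$. ∎

*Completing the proof.* For $0\le y\le1$, let
$$\Lambda(y)=\prod_t(1-g_t-y\delta_t).$$
The escape probability is $E\,\Lambda(1)$, and Lemma 5 gives $E\,\Lambda(0)\ge1/e-O(1/q)$. We bound the two remaining terms in Taylor's formula.

For the first derivative, recall that $\delta_t$ is a function of $S_t$ with mean zero. Hence
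$$E\,\Lambda'(0)=-\sum_tE[\delta_t(U_t-\bar u)].$$
Considering $h_t\le3g_t$ and $h_t>3g_t$ separately shows that $g_t+h_t\le4g_t+4\chi_t$. Since $|U_t-\bar u|\le1$, the Cauchy–Schwarz inequality and Lemmas 4 and 5 give
$$|E\,\Lambda'(0)|\le(E\chi)^{1/2}\Big(4\sum_tE[g_t(U_t-\bar u)^2]+4E\chi\Big)^{1/2}=O\Big(\frac{\ln q}q\Big).$$

For the second derivative, put $\Theta=\sum_t(g_t+h_t)$. Then $(\sum_t|\delta_t|)^2\le\chi\Theta$. The numbers $g_t+y\delta_t$ lie in $[0,1]$ and sum to at least $\min\{y,1-y\}\Theta$. Each term of $\Lambda''$ omits two factors of $\Lambda$, so
$$\int_0^1|\Lambda''(y)|\,dy\le\chi\Theta\int_0^1e^{2-\min\{y,1-y\}\Theta}\,dy\le2e^2\chi .$$
By Lemma 4, this has expectation $O((\ln q)/q)$.

The target therefore escapes every plan with probability at least $1/e-O((\ln q)/q)$. A capture earns at most $R$, so $\mathrm{OPT}_d\le(1-1/e+C(\ln d)/d)R$ for an absolute constant $C$. Together with part B, this proves Theorem 3. ∎
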